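# Generalized Nash games with jointly uncertain constraints: Optimal distributed reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash equilibrium problems (GNEPs) whose linear coupling constraint must hold for every disturbance in a set $\Delta$ that need not be a product over the agents. Direct reformulations of such games share one variable per scenario, facet or disturbance coordinate. We show that, on every connected graph of $N$ agents, every compact convex $\Delta$ admits a linear extended game with $r\gtrsim\log N$ variables per link. This game is exact for an enlargement of $\Delta$ within distance $O(\omega(\Delta)\log^{3/2}N/\sqrt r)$, where $\omega$ is the Gaussian width. For $m$ scenarios, relative accuracy $\varepsilon$ therefore takes $O(\varepsilon^{-2}\log m\log^3N)$ variables per link, in any dimension. For polytopes defined by budgets, a dual construction is conservative by a factor of about $\sqrt{N/r}$. Both rates are optimal up to logarithms among all convex reformulations with $r$ shared variables per agent, on any graph. In contrast, the usual architecture of network-wide constraints and consensus variables can require almost $N$ shared variables. A distributed forward-backward-forward scheme computes the resulting robust equilibria.

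## I. Introduction

Distributed algorithms for GNEPs [2] usually give each agent a copy of every coupling multiplier and exchange these copies at each iteration [3]. The number of shared variables thus fixes the size of the messages. Uncertainty can make this number very large, since a robust constraint stands for a whole family of ordinary ones.

Fochesato, Fabiani and Lygeros [1] avoid this growth when the uncertainty set is a product of polytopes, one per agent and one for the resource. They dualize each factor and obtain a deterministic "extended game" that can be solved over a graph. The earlier work [4] and the recent work [5] also rely on agent-wise sets. A product set, however, excludes correlated disturbances, common budgets [6], and the joint samples used in scenario games [7]. For a general joint polytope, one can enumerate its scenarios, or impose consensus on the whole dual vector or on all the uncertain coefficients. Each option puts a number of variables on the links that grows with the problem.

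We ask how many shared variables a joint uncertainty set requires, and answer up to logarithmic factors.

1. We construct a linear extended game for every compact convex uncertainty set and every connected graph. Its accuracy depends on the set only through the Gaussian width. A dual version handles polytopes given by facets or budgets (§II).
2. We solve this game with a distributed algorithm and bound the distance from the exact worst-case equilibrium (§III).
3. We prove matching lower bounds that allow any graph and arbitrary convex local constraints. We also show that the architecture of [1], [3] cannot attain our guarantees, however its constraints are chosen (§IV).

The closest approximation result we know is due to Dey, Molinaro and Wang [8]. They show that the valid $k$-sparse inequalities approximate a polytope in $[0,1]^n$ with few vertices at rate about $\sqrt{n/k}$. That description uses all $\binom nk$ supports, and their lower bound does not allow auxiliary variables. The framework of [9] saves communication when the coupling is already sparse, whereas ours may be fully dense. Coordination complexity [10] concerns a single broadcast by a fully informed coordinator.

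Our construction applies the low-$M^*$ estimate [11], [12] at each node of a binary tree. Trees of sketches appear in [13], and our way of combining norms recalls the tower of variables in [14]. The new step is to attach one norm coordinate to each sketch, so that errors accumulate over $\log N$ levels rather than over $N$ agents. The lower bounds start from a slack factorization in the manner of [15], [16] and test it against linear functions, as do the bounds for the semidefinite cone in [17], [18].

All proofs are deferred to the Appendix.

### A. Preliminaries

*1) Notation.* The Euclidean norm is $\|\cdot\|$ and its unit ball is $\mathbb B$. Absolute values and inequalities between vectors are entrywise. The letters $c,C$, when used as constants, are positive and universal and may change from line to line. For a set $v$ of agents, $\delta_v$ collects their blocks of $\delta$.

*2) Convex sets and operators.* A compact set $K$ has support function $h_K(u)=\max_{\delta\in K}\delta^\top u$ and Gaussian width $\omega(K)=\mathbb E\,h_K(G)$, with $G$ standard normal. The convex hull of $m$ points of norm at most $R$ has width at most $R\sqrt{2\log m}$. We write $\mathrm{SOL}(F,Q)$ for the set of $x\in Q$ such that $F(x)^\top(x'-x)\ge0$ for all $x'\in Q$.

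*3) Graphs.* The agents $\mathcal I=\{1,\dots,N\}$, $N\ge2$, are the vertices of an undirected connected graph $\mathcal G$, with neighbor sets $\mathcal N_i$. We set $H=\lceil\log_2N\rceil$.

## II. GNEPs with jointly uncertain coupling constraints

### A. Mathematical setup

Agent $i$ chooses $x_i\in\Omega_i$ to minimize $J_i(x_i,x_{-i})$, subject to

$$\sum_{i\in\mathcal I}\big(a_i^\top x_i+\delta_i^\top u_i(x_i)\big)\le b\qquad\forall\,\delta\in\Delta\subset\mathbb R^p. \tag{1}$$

Here $u_i$ is affine with values in $\mathbb R^{p_i}$, and $p=\sum_ip_i$. A disturbance on the resource $b$ corresponds to a constant entry of some $u_i$, so (1) includes the model of [1]. Let $\Omega=\prod_i\Omega_i$, $u(x)=\mathrm{col}(u_i(x_i))$, and

$$g_\Delta(x)=\sum_ia_i^\top x_i+h_\Delta(u(x)),\qquad \mathcal X(\Delta)=\{x\in\Omega: g_\Delta(x)\le b\}.$$

**Standing Assumption 1.** Each $\Omega_i$ is a nonempty polytope, and $J_i$ is convex and $\mathcal C^1$ in $x_i$. The pseudo-gradient $F=\mathrm{col}(\nabla_{x_i}J_i)$ is monotone and $\ell$-Lipschitz. □

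**Standing Assumption 2.** The set $\Delta$ is compact and convex, and $g_\Delta(x^\circ)\le b-\sigma$ for some $x^\circ\in\Omega$ and $\sigma>0$. □

The *worst-case variational equilibria* (v-GNE) for $\Delta$ are the points of $\mathrm{SOL}(F,\mathcal X(\Delta))$.

**Definition 1 (networked reformulation).** Each agent $i$ has a convex set $\mathcal W_i$ of vectors $w_i=(x_i,y_i,(z_{ij})_{j\in\mathcal N_i})$ with $x_i\in\Omega_i$. The vector $y_i$ is private and of any dimension, and $z_{ij},z_{ji}\in\mathbb R^{r_{ij}}$. The only coupling constraints are

$$z_{ij}+z_{ji}=0\quad\text{on every link}. \tag{2}$$

Let $Q$ be the projection of the feasible set on $x$. The *link width* is $\max r_{ij}$ and the *load* is $\max_i\sum_jr_{ij}$. The reformulation is *linear* if every $\mathcal W_i$ is a polyhedron. □

A scalar consensus variable, or a scalar constraint summed over all agents, costs one variable on each link of a spanning tree. Definition 1 therefore covers the usual extended games.

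**Definition 2 (conservatism).** A reformulation has *margin* $\varrho\ge0$ if $\mathcal X(\Delta+\varrho\mathbb B)\subseteq Q\subseteq\mathcal X(\Delta)$. It has *factor* $\alpha\ge1$ if $\mathcal X(\alpha\Delta)\subseteq Q\subseteq\mathcal X(\Delta)$. □

In both cases, every point of $Q$ satisfies (1) exactly.

### B. Extended game reformulation

Number the agents in the order in which a depth-first walk on a spanning tree of $\mathcal G$ first visits them. Halve $\mathcal I$ repeatedly into intervals. This gives a binary tree of height $H$ whose root is $\mathcal I$ and whose leaves are the agents.

Fix vectors $\delta^1,\dots,\delta^m$, and let $A=[A_1\cdots A_N]$ have these as rows. Give each node $v$ a weight vector $e_v\in\mathbb R^m_{\ge0}$. Give each non-root node $c$ a sketch matrix $\Gamma_c$ with $s\ge1$ rows, and let $\Phi_c\in\mathbb R^{m\times(s+1)}$ have rows $((\Gamma_c\delta_c^j)^\top,e_c^j)$. Consider the following system in the variables $\xi_c\in\mathbb R^{s+1}$:

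$$\begin{aligned}
A_iu_i&\le\Phi_i\xi_i&&\text{at each leaf }i,\\
\Phi_c\xi_c+\Phi_{c'}\xi_{c'}&\le\Phi_v\xi_v&&\text{at each other non-root node }v,\\
\Phi_c\xi_c+\Phi_{c'}\xi_{c'}&\le t\mathbf 1&&\text{at the root},
\end{aligned}\tag{3}$$

where $c,c'$ are the children of the node in question. Thus $s+1$ numbers bound the contribution of a group of agents in all $m$ scenarios at once.

**Lemma 1.** Suppose that, for all $j$:

- (a) $\delta_c^j\in e_c^jK_c$ at each non-root node, where $K_c=-K_c$ is compact and convex and $\omega(K_c)\le\omega_0$, with $\omega_0>0$;
- (b) $(e_c^j)^2+(e_{c'}^j)^2\le(e_v^j)^2$ whenever $v$ has children $c,c'$.

Every solution of (3) satisfies $Au\le t\mathbf 1$. Moreover, the $\Gamma_c$ can be chosen so that, for all $u$ and $t$, system (3) is solvable whenever

$$Au+\frac{4H\omega_0}{\sqrt s}\,\|u\|\,e_{\mathcal I}\le t\mathbf 1 .$$

Independent standard Gaussian matrices work with probability at least $1-2Ne^{-s/50}$. □

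The extended game consists of (3) with $u=u(x)$, together with $t+\sum_ia_i^\top x_i\le b$. The constraints of a node are private to the first agent of its interval.

**Theorem 1.** For every connected graph and every integer $s\ge1$, there is a linear networked reformulation of link width at most $2H(s+1)+1$ with $Q=\mathcal X(\hat\Delta)$, where $\Delta\subseteq\hat\Delta\subseteq\Delta+\varrho\mathbb B$ and

$$\varrho\le CH\,\omega(\Delta)/\sqrt s .$$

If $\Delta=\mathrm{conv}\{\delta^1,\dots,\delta^m\}\subseteq R\mathbb B$, the explicit weights $e_v^j=\|\delta_v^j\|$ give $\varrho=\varepsilon R$, where

$$\varepsilon=4H\sqrt{2\log(2m)/s}. \tag{4}$$

□

In particular, any link width $r\ge4H+1$ permits the margin $CH^{3/2}\omega(\Delta)/\sqrt r$.

The polytopes in [1] are given by inequalities, and may have exponentially many vertices. We therefore also treat

$$\Delta=\{\delta:D\delta\le\mathbf 1\}\ \text{(facet form)},\qquad \Delta=\{\delta:D|\delta|\le\mathbf 1\},\ D\ge0\ \text{(budget form)}.$$

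Build the matrices $\Phi_c$ from the $m$ rows $d^j$ of $D=[D_1\cdots D_N]$, with $e_v^j=\|d_v^j\|$. Give every node its own dual vector $\pi^v\in\mathbb R^m_{\ge0}$ and impose

$$\begin{gathered}
u_i(x_i)=D_i^\top\pi^i\quad\big(\text{in budget form, }|u_i(x_i)|\le D_i^\top\pi^i\big),\\
\Phi_c^\top\big(\pi^c-\pi^{\mathrm{parent}(c)}\big)=0,\qquad \alpha\mathbf 1^\top\pi^{\mathcal I}+\sum_ia_i^\top x_i\le b .
\end{gathered}\tag{5}$$

Consensus on the dual vector is thus replaced by agreement on $s+1$ linear functions of it.

**Theorem 2.** Let $\kappa=\max_j\|d^j\|\cdot\max_{\delta\in\Delta}\|\delta\|$ and $\alpha=1+\varepsilon\kappa$, with $\varepsilon$ as in (4). With the sketches of Lemma 1, (5) is a linear networked reformulation of link width at most $2H(s+1)+1$. It satisfies $Q=\mathcal X(\hat\Delta)$ with $\Delta\subseteq\hat\Delta\subseteq\alpha\Delta$.

In budget form, the coordinates of $\delta$ can be rescaled so that $\kappa\le\sqrt p$. Any link width $r\ge4H+1$ then permits

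$$\alpha\le1+C\sqrt{pH^3\log(2m)/r}.$$

□

**Remark 1.** The proof of Lemma 1 is unchanged if $t\mathbf 1$ is replaced by an arbitrary vector. Hence any $m$ dense coupling constraints $Ax\le b$ can be enforced on any graph with link width $O(\varepsilon^{-2}H^3\log(2m))$, at the cost of tightening row $j$ by at most $\varepsilon\|\delta^j\|\|x\|$. □

**Remark 2.** Lifting can create spurious non-variational equilibria, so the converse part of [1, Th. 1] should be read for v-GNE. Take $J_1=-x_1$, $J_2=x_2^2$, and the robust constraint $|x_1|+|x_2|\le1$. Its dual form is $x_i=y_{i1}-y_{i2}$, $y_i\ge0$, $\mathbf 1^\top(y_1+y_2)\le1$. The point $x=0$, $y_1=0$, $y_2=(\frac12,\frac12)$ is an equilibrium of the extended game, but $x=0$ is not one of the original game. □

## III. Distributed v-GNE seeking algorithm

We apply Tseng's method [19] to the reformulation of Theorem 1 or 2. Both ends of a link store the same multiplier $\lambda_{ij}=\lambda_{ji}$. Let $\lambda_i=\mathrm{col}((\lambda_{ij})_{j\in\mathcal N_i})$ and $G_i(x,\lambda_i)=\mathrm{col}(\nabla_{x_i}J_i(x),0,\lambda_i)$. As in [1], agents observe the decisions that enter their own costs.

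**Algorithm 1.** Start from any $w_i$ and from $\lambda_i=0$. Each agent repeats:

(S1) Exchange $z_{ij}$ with the neighbors and set
$$\tilde w_i=\mathrm{proj}_{\mathcal W_i}\big(w_i-\tau G_i(x,\lambda_i)\big),\qquad\tilde\lambda_{ij}=\lambda_{ij}+\tau(z_{ij}+z_{ji}).$$

(S2) Exchange $\tilde z_{ij}$ with the neighbors and set
$$w_i^+=\tilde w_i-\tau\big(G_i(\tilde x,\tilde\lambda_i)-G_i(x,\lambda_i)\big),\qquad\lambda_{ij}^+=\lambda_{ij}+\tau(\tilde z_{ij}+\tilde z_{ji}).$$

**Proposition 1.** Suppose that $\gamma:=\sigma^{-1}\max_\Omega(g_{\hat\Delta}-g_\Delta)\le1$ and $0<\tau<1/(\ell+\sqrt2)$. Then the decisions converge to a worst-case v-GNE $\hat x$ for $\hat\Delta$, which satisfies (1). With $M=\mathrm{diam}(\Omega)\max_\Omega\|F\|$,

$$F(\hat x)^\top(x-\hat x)\ge-\gamma M\qquad\forall x\in\mathcal X(\Delta).$$

If $F$ is $\mu$-strongly monotone, the worst-case v-GNE $x^\star$ for $\Delta$ satisfies $\|\hat x-x^\star\|^2\le\gamma M/\mu$. □

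Each iteration sends $2r_{ij}$ numbers in each direction of a link, and the step size does not depend on the graph. The matrices $\Phi_c$ are computed once, offline. Their size, and that of the private polyhedra, still grows with $m$.

## IV. Optimality of the reformulations

The lower bounds use the *test game* with scalar $x_i\in[-1,1]$, $u_i=x_i$, $a_i=0$ and $b=1$. The designer may choose the graph and arbitrary convex sets $\mathcal W_i$.

**Theorem 3.** Let $N=q^2$ with $q$ a prime power, and let $k$ be even with $2\le k\le q$. There are a polytope $\Delta_1$ with $q^k$ scenarios of norm $R=\sqrt q$, and a polytope $\Delta_2$ with $q^k$ budgets, such that every networked reformulation of the test game with load at most $r$, $r\ge1$, obeys

$$\frac{\varrho}{R}\ge\frac{c}{k^2N^{3/k}\sqrt r}-\frac{k}{\sqrt N}\quad\text{for }\Delta_1,\qquad\quad\alpha\ge\frac{c}{k^3N^{3/k}}\sqrt{\frac Nr}\quad\text{for }\Delta_2.$$

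□

Take $N$ large and $k=2H$. Then $\log m=O(\log^2N)$ and $\omega(\Delta_1)\le CR\log N$, so

$$\varrho\ge\frac{c\,\omega(\Delta_1)}{\sqrt r\,\log^3N}\quad\Big(r\le\frac{cN}{\log^6N}\Big),\qquad\quad\alpha\ge\frac{c\sqrt{N/r}}{\log^3N}.$$

On a graph with a spanning tree of bounded degree, the load of our constructions is within a constant of their link width. Theorems 1 and 2 are therefore optimal up to powers of $\log N$. In these worst-case terms, a ring is as good as any other network.

We next consider the usual architecture. A *global reformulation* has convex local sets of vectors $(x_i,y_i,v_i,z)$, where $z\in\mathbb R^{r_1}$ is common to all agents and $\sum_iv_i=0$ in $\mathbb R^{r_2}$. Its *size* is $r_1+r_2$. Right-hand sides and slack variables can be absorbed in the local sets, so this includes the extended games of [1].

**Theorem 4.** Let $N$ be a power of two, and let $k$ be even with $2\le k\le N$. There is a polytope with at most $N^k$ scenarios in $\{\pm1\}^N$, so that $R=\sqrt N$, for which every global reformulation of the test game of size at most $N^{1-2/k}/k^2$ has

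$$\varrho/R\ge c-C\sqrt{k\log N/N}.$$

□

For $k=2H$ and a small fixed relative margin, a global reformulation of this game needs $\Omega(N/\log^2N)$ shared variables. Theorem 1 needs $O(\log^5N)$ per link.

## V. Illustrative example

Let $N$ agents on a ring choose consumptions $x_i\in[0,1]$. They must satisfy $\sum_i(1+\delta_i^j)x_i\le\beta N$ in $m$ arbitrarily correlated scenarios $\delta^j\in[-1,1]^N$. Suppose that $F$ is $\mu$-strongly monotone and $|F_i|\le1$ on $\Omega$.

We may take $x^\circ=0$, $\sigma=\beta N$ and $R=\sqrt N$. For $\varepsilon\le\min\{1,\beta\}$, Theorem 1 gives $\gamma\le\varepsilon/\beta$, and $M\le N$. Algorithm 1 converges to a profile that is feasible in every scenario and satisfies

$$\frac1N\|\hat x-x^\star\|^2\le\frac{\varepsilon}{\beta\mu}.$$

It uses $O(\varepsilon^{-2}\log(2m)\log^3N)$ variables per link, against $\min\{m,N\}$ for the direct reformulations. The constants are not optimized, and the comparison is asymptotic.

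## VI. Conclusion

The extended-game approach does not need product uncertainty. At a fixed accuracy, the number of shared variables is controlled by the squared Gaussian width of the uncertainty set. This dependence is optimal in the worst case up to logarithms, and attaining it requires variables specific to parts of the network. Our lower bounds concern convex reformulations. They do not limit algorithms that resample at each iteration, such as [20]. The exact logarithmic factors and the iteration complexity of the sketched games remain open.

## Appendix

### A. Proofs of §II

*Proof of Lemma 1.* Adding all the inequalities in (3) cancels every $\Phi_c\xi_c$ and leaves $Au\le t\mathbf 1$.

For the converse, set $\eta=2\omega_0/\sqrt s$ and fix a non-root node $c$. We use Gordon's theorem [12], [21, Th. 9.21]. If $T$ is a closed subset of the unit sphere and $\Gamma$ is standard Gaussian with $s$ rows, then

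$$\min_{a\in T}\|\Gamma a\|>\frac{s}{\sqrt{s+1}}-\omega(T)-\vartheta$$

with probability at least $1-e^{-\vartheta^2/2}$.

Take $T=\{a\in K_c/\eta:\|a\|=1\}$ and $\vartheta=\sqrt s/5$. Since $\omega(T)\le\sqrt s/2$ and $s/\sqrt{s+1}\ge\sqrt{s/2}$, the right-hand side is positive. With probability at least $1-e^{-s/50}>0$, the kernel of $\Gamma_c$ therefore misses $T$, and so

$$K_c\cap\ker\Gamma_c\subseteq\eta\mathbb B .$$

This inclusion is automatic if $T$ is empty. Choose such a matrix at each node. A union bound gives the stated probability.

Now fix $u$, and equip $L=\mathrm{span}\,K_c$ with the norm whose unit ball is $K_c$. The functional $a\mapsto a^\top u_c$ has norm at most $\eta\|u_c\|$ on $L\cap\ker\Gamma_c$. By the Hahn–Banach theorem, this restriction extends to $L$ with the same bound. The difference between $a\mapsto a^\top u_c$ and the extension vanishes on $L\cap\ker\Gamma_c$, so it equals $a\mapsto\zeta_c^\top\Gamma_ca$ for some $\zeta_c\in\mathbb R^s$. By (a),

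$$\big|(\delta_c^j)^\top u_c-\zeta_c^\top\Gamma_c\delta_c^j\big|\le\eta\,e_c^j\|u_c\|\qquad\forall j .$$

Let $h_c$ be the height of $c$, with leaves at height zero. Set $\xi_c=(\zeta_c,(2h_c+1)\eta\|u_c\|)$. Then

$$2h_c\eta\,e_c^j\|u_c\|\le(\Phi_c\xi_c)_j-(\delta_c^j)^\top u_c\le(2h_c+2)\eta\,e_c^j\|u_c\|. \tag{6}$$

The left inequality gives the leaf constraints. If $v$ has children $c,c'$, their heights are at most $h_v-1$. The right inequality, Cauchy–Schwarz and (b) yield

$$\begin{aligned}(\Phi_c\xi_c+\Phi_{c'}\xi_{c'})_j&\le(\delta_v^j)^\top u_v+2h_v\eta\big(e_c^j\|u_c\|+e_{c'}^j\|u_{c'}\|\big)\\&\le(\delta_v^j)^\top u_v+2h_v\eta\,e_v^j\|u_v\|.\end{aligned}$$

If $v$ is not the root, this is at most $(\Phi_v\xi_v)_j$ by (6). At the root, $h_v=H$ and it is at most $t$ by hypothesis. ∎

*Proof of Theorem 1.* **Routing.** The variable $\xi_c$ occurs only at $c$ and at its parent. A left child has the same host as its parent. For a right child, copy $\xi_c$ along the spanning-tree path between the two hosts, using (2) and private equalities at the intermediate agents.

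This path is covered by the part of the depth-first walk between the first visits to the two hosts. Parents of equal depth are disjoint intervals, so their parts of the walk do not overlap. The whole walk crosses each link at most twice. Hence a link carries at most $2H$ vectors $\xi_c$. One further variable per link accumulates $\sum_ia_i^\top x_i$ at agent 1.

**Scenarios.** Let $e_v^j=\|\delta_v^j\|$, and let $K_c$ be the convex hull of $0$ and the vectors $\pm\delta_c^j/\|\delta_c^j\|$ with $\delta_c^j\ne0$. Lemma 1 applies with $\omega_0=\sqrt{2\log(2m)}$. The least $t$ for which (3) is solvable is the value $\psi(u)$ of a linear program, and

$$h_\Delta(u)\le\psi(u)\le h_\Delta(u)+\varepsilon R\|u\| .$$

Since (3) defines a convex cone, $\psi$ is sublinear. It is therefore the support function of a set $\hat\Delta$ between $\Delta$ and $\Delta+\varepsilon R\mathbb B$, and $Q=\mathcal X(\hat\Delta)$.

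**General sets.** We may assume $\omega(\Delta)>0$, since otherwise $\Delta$ is a point. Choose a polytope $\Delta'$ with

$$\Delta\subseteq\Delta'\subseteq\Delta+\frac{\omega(\Delta)}{\sqrt{ps}}\,\mathbb B .$$

Then $\omega(\Delta')\le2\omega(\Delta)$. Translate one vertex of $\Delta'$ to the origin, absorbing the shift in the nominal data, and call the vertices $\delta^j$.

Talagrand's convex hull theorem [22, §2.1] states that a finite set $T\ni0$ lies in $\mathrm{conv}\{0,t^1,t^2,\dots\}$ for some vectors with $\|t^l\|\sqrt{\log(l+1)}\le C\omega(T)$. Accordingly, write $\delta^j=\sum_l\pi_l^jt^l$ as a finite sum with $\pi^j_l\ge0$ and $\sum_l\pi^j_l\le1$. Define

$$e_v^j=\sum_l\pi_l^j\sqrt{\log(l+1)}\,\|t_v^l\|,\qquad K_c=\mathrm{conv}\Big\{0,\ \pm\frac{t_c^l}{\|t_c^l\|\sqrt{\log(l+1)}}:t_c^l\neq0\Big\}.$$

Then $\delta_c^j\in e_c^jK_c$. Gaussian tail bounds, summed over $l$, give $\omega(K_c)\le C$. Condition (b) is the triangle inequality in $\mathbb R^2$, applied to the vectors $(\|t_c^l\|,\|t_{c'}^l\|)$. Finally, $e_{\mathcal I}^j\le C\omega(\Delta)$.

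Lemma 1 and the preceding argument give $\Delta'\subseteq\hat\Delta\subseteq\Delta'+CH\omega(\Delta)s^{-1/2}\mathbb B$, which proves the claim. ∎

*Proof of Theorem 2.* Route the vectors $\Phi_c^\top\pi^c$ as above. Let $\psi(u)$ be the least value of $\alpha\mathbf 1^\top\pi^{\mathcal I}$ allowed by the other constraints in (5). Taking all $\pi^v$ equal gives $\psi\le\alpha h_\Delta$ by linear programming duality.

For the reverse bound in facet form, fix $\delta\in\Delta$. Apply Lemma 1 with $D$ in place of $A$ and $\delta$ in place of $u$. It gives a solution of (3) with $t=1+\varepsilon\kappa=\alpha$. Multiply the inequality at each node $v$ by $\pi^v$ and add. The terms in $\xi_c$ cancel by (5), leaving

$$\delta^\top u=\sum_i(\pi^i)^\top D_i\delta_i\le\alpha\mathbf 1^\top\pi^{\mathcal I}.$$

In budget form, use $|\delta|$ instead, together with $\delta^\top u\le\sum_i(\pi^i)^\top D_i|\delta_i|$. Thus $h_\Delta\le\psi\le\alpha h_\Delta$, and $\psi$ is again a support function.

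A budget set is invariant under sign changes, so its John ellipsoid is aligned with the axes. After a diagonal rescaling, absorbed in the $u_i$, John's theorem gives $\mathbb B\subseteq\Delta\subseteq\sqrt p\,\mathbb B$. The first inclusion forces $\|d^j\|\le1$. Hence $\kappa\le\sqrt p$. ∎

### B. Proofs of §III

*Proof of Proposition 1.* For $x\in\mathcal X(\Delta)$, let $x_\gamma=(1-\gamma)x+\gamma x^\circ$. Convexity gives $g_{\hat\Delta}(x_\gamma)\le b-\gamma\sigma+\gamma\sigma=b$. Thus $x_\gamma\in Q$, so $Q$ is a nonempty polytope and $\mathrm{SOL}(F,Q)\neq\emptyset$.

Write (2) as $Ew=0$, so that $EE^\top=2I$, and pad $F$ with zeros to obtain $\tilde F$. A feasible $w$ solves the extended variational inequality exactly when its $x$-component lies in $\mathrm{SOL}(F,Q)$. All constraints are polyhedral, so such solutions have multipliers. The solution–multiplier pairs are the zeros of $\mathcal A+\mathcal B$, where

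$$\mathcal A(w,\lambda)=(\tilde F(w)+E^\top\lambda,\,-Ew)$$

and $\mathcal B$ is the normal cone of $\prod_i\mathcal W_i$ in $w$ and zero in $\lambda$.

The operator $\mathcal A$ is monotone and $(\ell+\sqrt2)$-Lipschitz, and $\mathcal B$ is maximally monotone. Algorithm 1 is the forward-backward-forward iteration for this splitting. It converges to a zero when $\tau(\ell+\sqrt2)<1$ [19].

For $x\in\mathcal X(\Delta)$, we have $F(\hat x)^\top(x_\gamma-\hat x)\ge0$. Therefore

$$F(\hat x)^\top(x-\hat x)\ge\gamma F(\hat x)^\top(x-x^\circ)\ge-\gamma M.$$

Take $x=x^\star$ and add $F(x^\star)^\top(\hat x-x^\star)\ge0$ to obtain the last claim. ∎

### C. Proofs of §IV

**Lemma 2.** Consider a reformulation of the test game with $Q\subseteq\mathcal X(\Delta)$, and finite families $\delta^f\in\Delta$ and $x^g\in Q$. There are nonnegative matrices $M_1,\dots,M_N$ such that

$$1-(\delta^f)^\top x^g=\sum_iM_i(f,g).$$

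For a networked reformulation of load at most $r$, each has rank at most $r+2$. For a global reformulation, they have the form

$$M_i(f,g)=c_i(f)-\delta_i^fx_i^g-\lambda(f)^\top v_i(g)-\nu_i(f)^\top z(g). \tag{7}$$

□

*Proof.* Choose a feasible lift of each $x^g$. Replace each local set by the convex hull of the corresponding parts of these lifts, which is a polytope contained in it. For fixed $f$, maximizing $(\delta^f)^\top x$ over the resulting system is a feasible linear program of value at most 1.

In the networked case, duality gives multipliers $\lambda_{ij}(f)=\lambda_{ji}(f)$ and constants $c_i(f)$, with $\sum_ic_i(f)\le1$, such that

$$M_i(f,g):=c_i(f)-\delta_i^fx_i^g-\sum_{j\in\mathcal N_i}\lambda_{ij}(f)^\top z_{ij}(g)\ge0 .$$

Increase $c_1(f)$ until the constants sum to 1. The link terms cancel in the sum over $i$, and the rank bound follows from the formula.

In the global case, dualize $\sum_iv_i=0$ and the equalities between $z$ and its local copies. The multipliers of the latter satisfy $\sum_i\nu_i(f)=0$, and the same argument gives (7). ∎

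We use three further facts. Write $\|Y\|_{L_k}=(\mathbb E\|Y\|^k)^{1/k}$.

**(F1)** If $k$ is even and the $Y_a$ are $k$-wise independent centered random vectors with $\|Y_a\|\le L$, then

$$\Big\|\sum_aY_a\Big\|_{L_k}\le Ck\Big[\Big(\sum_a\mathbb E\|Y_a\|^2\Big)^{1/2}+L\Big].$$

For independent vectors this is Rosenthal's inequality [23, Th. 4.1]. Since $\|\cdot\|^k$ is a polynomial of degree $k$, $k$-wise independence suffices.

**(F2)** For any $n$ random vectors, $\mathbb E\max_l\|Y_l\|\le n^{1/k}\max_l\|Y_l\|_{L_k}$.

**(F3)** [24, Lemma 1] Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $\rho$, and let $\beta>0$. There is a diagonal matrix $0\preceq W\preceq I$, with at most $\rho/\beta$ diagonal entries different from 1, such that the orthogonal projector onto $WV$ has all diagonal entries at most $\beta$.

*Proof of Theorem 3.* **The instances.** We use graphs of polynomials, as in the designs of [25]. Identify the agents with $\mathbb F_q^2$, and let $f,g$ range over the polynomials of degree less than $k$. Let $\delta^f$ be the indicator vector of the graph of $f$, and let $x^g$ be that of the graph of $a\mapsto g(a)+a^k$. Both have norm $\sqrt q$, and $0\le(\delta^f)^\top x^g\le k$. Set

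$$\Delta_1=\mathrm{conv}\{\delta^f\},\qquad\Delta_2=\{\delta:(x^g)^\top|\delta|\le1\ \ \forall g\}.$$

The set $\Delta_2$ is bounded because the graphs cover $\mathbb F_q^2$.

A reformulation for $\Delta_1$ with margin $\varrho$ contains $x^g/\theta$, where $\theta=k+\varrho\sqrt q$. A reformulation for $\Delta_2$ with factor $\alpha$ contains $x^g/\alpha$, and $\delta^f/k\in\Delta_2$; in this case put $\theta=k\alpha$. In both cases, Lemma 2 gives after scaling

$$\theta-(\delta^f)^\top x^g=\sum_iM_i(f,g),\qquad M_i\ge0,\qquad\mathrm{rank}\,M_i\le\rho:=r+2 .$$

As $\rho\le3r$, it suffices to prove

$$\theta\ge\frac{c\,q}{k^2N^{3/k}\sqrt\rho}. \tag{8}$$

**Testing the factorization.** Draw $f,g$ independently and uniformly. Put $\bar\delta=\delta^f-\mathbf 1/q$ and $\bar x=x^g-\mathbf 1/q$, so that $\bar\delta^\top\bar x=(\delta^f)^\top x^g-1$. The inner product $(\delta^f)^\top x^g$ is a sum of $q$ pairwise independent Bernoulli variables of mean $1/q$. Hence

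$$\sum_i\mathbb E\big[\bar\delta^\top\bar x\,M_i\big]=-(1-1/q)\le-\tfrac12 .$$

Write $M_i=\sum_{l\le\rho}\phi_{il}(f)\phi'_{il}(g)$, and let $V_i$ be the span of the vectors $\mathbb E[\phi_{il}(f)\bar\delta]$. Apply (F3) to $V_i$ with $\beta=\sqrt\rho/q$, obtaining $W_i$ and a projector $\Pi_i$. Define

$$B_i=W_i\Pi_iW_i,\qquad S_i=I-W_i^2+B_i .$$

The symmetric matrix $S_i$ fixes $V_i$ pointwise. By independence of $f$ and $g$, it follows that $\mathbb E[\bar\delta^\top\bar x\,M_i]=\mathbb E[\bar\delta^\top S_i\bar x\,M_i]$. Since $M_i\ge0$ and $\sum_iM_i\le\theta$,

$$\tfrac12\le\theta\;\mathbb E\max_i\big(-\bar\delta^\top S_i\bar x\big)_+ . \tag{9}$$

The values $f(a)$, $a\in\mathbb F_q$, are uniform and $k$-wise independent. For any matrix $B$ with columns $b_j$, (F1) therefore gives

$$\|B\bar\delta\|_{L_k}\le Ck\Big(\|B\|_F/\sqrt q+\max_j\|b_j\|\Big), \tag{10}$$

and the same holds for $\bar x$.

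**The diagonal part.** Let $n_i$ be the diagonal of $I-W_i^2$. Its entries lie in $[0,1]$, and at most $q\sqrt\rho$ of them are nonzero. Since $\bar\delta_j\bar x_j\ge-(\delta_j^f+x_j^g)/q$,

$$-\bar\delta^\top(I-W_i^2)\bar x\le\frac{n_i^\top(\delta^f+x^g)}q\le\frac{2\sqrt\rho+|n_i^\top\bar\delta|+|n_i^\top\bar x|}q .$$

By (10), the last two terms in the numerator have $L_k$ norm at most $Ck(\rho^{1/4}+1)$. By (F2), the expected maximum over $i$ of the right-hand side is at most $CkN^{1/k}\sqrt\rho/q$.

**The low-rank part.** We have $\|B_i\|_F\le\sqrt\rho$. The rows and columns of $B_i$ have norm at most $\sqrt\beta$, and its entries have magnitude at most $\beta$. Condition on $\bar x$ and use (10) and (F2) to get

$$\mathbb E\max_i|\bar\delta^\top B_i\bar x|\le CkN^{1/k}\Big(q^{-1/2}\,\mathbb E\max_i\|B_i\bar x\|+\mathbb E\max_{i,j}|(B_i\bar x)_j|\Big).$$

The same two inequalities give

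$$\mathbb E\max_i\|B_i\bar x\|\le CkN^{1/k}\big(\sqrt{\rho/q}+\sqrt\beta\big),\qquad\mathbb E\max_{i,j}|(B_i\bar x)_j|\le CkN^{2/k}\big(\sqrt{\beta/q}+\beta\big).$$

Now $\sqrt{\beta/q}=\rho^{1/4}/q\le\beta=\sqrt\rho/q$. The low-rank part therefore contributes at most $Ck^2N^{3/k}\sqrt\rho/q$. Substituting both parts in (9) proves (8). ∎

*Proof of Theorem 4.* Identify the agents with $\mathbb F_N$, and fix $\chi:\mathbb F_N\to\{\pm1\}$ taking each value equally often. For each polynomial $f$ of degree less than $k$, set $\delta_i^f=\chi(f(i))$, and let $\Delta=\mathrm{conv}\{\delta^f\}$. For uniform $f$, these coordinates are $k$-wise independent uniform signs.

Hoeffding's inequality and a union bound over the $N^{2k}$ pairs provide fixed signs $\varsigma_i$ such that the vectors $x^g=(\varsigma_i\delta_i^g)_i$ satisfy

$$|(\delta^f)^\top x^g|\le\theta_0:=\sqrt{2N\log(4N^{2k})}\qquad\forall f,g .$$

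A reformulation with margin $\varrho$ contains $x^g/\theta$, where $\theta=\theta_0+\varrho\sqrt N$. Apply Lemma 2 and multiply by $\theta$. We obtain nonnegative $M_i$ of the form (7), with $\sum_iM_i=\theta-(\delta^f)^\top x^g\le2\theta$.

Let $r$ be the size of the reformulation, and draw $f,g$ independently and uniformly. Let $\Pi$ be the orthogonal projector onto the span of the at most $r$ vectors $\mathbb E[\lambda_l(f)\delta^f]$ and $\mathbb E[z_l(g)x^g]$. Put $\delta'=(I-\Pi)\delta^f$ and $x'=(I-\Pi)x^g$. Then

$$\mathbb E[\delta'_i\lambda(f)]=0,\quad\mathbb E[x'_iz(g)]=0,\quad\mathbb E\,x'_i=0,\quad\mathbb E[\delta'_i\delta_i^f]=\mathbb E[x'_ix_i^g]=1-\Pi_{ii}.$$

Consequently, (7) gives $\mathbb E[\delta'_ix'_iM_i]=-(1-\Pi_{ii})^2$.

Since $\mathrm{tr}\,\Pi\le r$, the set $\mathcal J=\{i:\Pi_{ii}\le2r/N\}$ has at least $N/2$ elements. Also $r\le N/4$, so $\Pi_{ii}\le\frac12$ on $\mathcal J$. Summing over $\mathcal J$,

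$$\frac N8\le2\theta\;\mathbb E\max_{i\in\mathcal J}|\delta'_i|\;\mathbb E\max_{i\in\mathcal J}|x'_i| .$$

By (F1), $\|(\Pi\delta^f)_i\|_{L_k}\le Ck\sqrt{\Pi_{ii}}$, and likewise for $x^g$. By (F2) and the assumed bound on $r$, each expectation is at most $1+CkN^{1/k}\sqrt{2r/N}\le C$. Thus $\theta\ge cN$, which is the claim. ∎
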